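# On the Discretization Error in Adversarial Convex Body Chasing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short proof of the discretization error bound of Guan, Pan, Shishika and Tsiotras for the finite-horizon adversarial convex body chasing game, under their assumptions of a Lipschitz cost and Lipschitz feasible sets. A Player confined to a mesh follows an unconfined Player, and its extra cost is bounded in terms of the distance between the two. The argument takes one backward induction and needs neither regularity of the value functions nor the existence of optimal policies. Their continuity and Lipschitz continuity theorems follow from the same induction, each under its original hypotheses. Our constants never exceed the original ones. Finally, a one-dimensional example with a linear cost attains the error bound for the game value.

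## 1 Introduction

Friedman and Linial [1] introduced convex body chasing, in which an online agent moves into each of a sequence of convex sets and pays the distance traveled. A finite competitive ratio in every dimension was established in [2], and ratios linear in the dimension followed in [3, 4]. Guan, Pan, Shishika and Tsiotras [5] turned the problem into a zero-sum game (aCBC), where an Opponent draws the sets from a known finite family. Their main result [5, Theorem 3 and Corollary 1] bounds, for Lipschitz data, what the Player loses by moving on a mesh.

The proof in [5] goes through the regularity of the value functions. A lemma on intersections of correspondences and a cited maximum theorem give continuity, and hence optimal moves. Three lemmas on minima and maxima then give Lipschitz continuity, which is finally used to propagate the mesh error. Each of these stages has its own backward induction. This order is customary in dynamic programming: see [6, 7] for Lipschitz estimates, and [7, 8, 9] for their use in error bounds. We know of no other proof of the results of [5].

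Here we compare the discretized game at one point with the original game at *another* point. The displacement caused by rounding is then carried into the next step, so it never has to be converted into a change of value. The two regularity stages drop out of the proof of the error bound.

Following a reference motion is an old idea. It underlies the control with a guide of Krasovskii and Subbotin [10], Filippov-type estimates for discretized inclusions [11, 12], and alternating approximate simulation [13]. The closest statement to our Lemma 1 is the comparison theorem of Reissig and Rungger [14, Theorem V.2], of which it is a finite-horizon analogue with an additive error. Our observation is that this one comparison yields all three theorems of [5]. No result from these papers is used in the proofs.

This note makes three contributions: (i) a direct proof of the error bound of [5] under its original assumptions; (ii) a derivation of both regularity theorems from the same lemma; and (iii) improved constants, which for the game value are optimal within the class of Lipschitz instances.

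Section 2 recalls the game. Section 3 states the comparison lemma and the continuity theorem, and Section 4 states the Lipschitz and error bounds. Section 5 examines the constants, and Section 6 concludes. The whole proof of the main result is in Appendices A and C.

## 2 Problem Formulation

We use the model of [5]. Let $\mathcal X$ be a compact subset of $\mathbb R^d$, equipped with any norm, and let $T\ge1$. The Opponent moves on a finite directed graph with node set $\mathcal V$, in which every node $i$ has a nonempty set $\mathcal N_i$ of out-neighbors. The remaining data are sets $\mathcal Q_t^{(i)}\subseteq\mathcal X$ for $0\le t\le T$, a reachability correspondence $\mathcal R:\mathcal X\rightsquigarrow\mathcal X$, and a cost $c:\mathcal X\times\mathcal X\to[0,\infty)$. Both agents know all of these. Write
$$\Theta_t^{(j)}(x)=\mathcal R(x)\cap\mathcal Q_t^{(j)}.$$

At time $0$, the Opponent picks $i_0\in\mathcal V$ and the Player picks $x_0\in\mathcal Q_0^{(i_0)}$. At each time $t=1,\dots,T$, the Opponent picks $i_t\in\mathcal N_{i_{t-1}}$ and the Player answers with $x_t\in\Theta_t^{(i_t)}(x_{t-1})$. The Player minimizes $\sum_{t=1}^T c(x_{t-1},x_t)$, and the Opponent maximizes it.

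Unless stated otherwise, every statement below is made for all $t\in\{1,\dots,T\}$, $i\in\mathcal V$ and $j\in\mathcal N_i$. The standing assumptions are those of [5].

**Assumption 1.** All the sets $\mathcal R(x)$ and $\mathcal Q_0^{(i)},\dots,\mathcal Q_T^{(i)}$ are compact and convex, with nonempty interior.

**Assumption 2.** The set $\Theta_t^{(j)}(x)$ has nonempty interior for every $x\in\mathcal Q_{t-1}^{(i)}$.

**Assumption 3.** The cost $c$ is continuous, and $\mathcal R$ is upper and lower semi-continuous. The last two conditions mean, respectively, that $\{x:\mathcal R(x)\subseteq W\}$ and $\{x:\mathcal R(x)\cap W\ne\varnothing\}$ are open in $\mathcal X$ for every open set $W$.

## 3 Optimal Value Functions

### 3.1 Backward Induction

Set $U_{T+1}=0$. For $x\in\mathcal Q_{t-1}^{(i)}$, the values of the Player and the Opponent are
$$V_t(x,j)=\inf_{y\in\Theta_t^{(j)}(x)}\{c(x,y)+U_{t+1}(y,j)\},\qquad U_t(x,i)=\max_{j\in\mathcal N_i}V_t(x,j).\tag{1}$$
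At the initial time,
$$V_0(i)=\inf_{x\in\mathcal Q_0^{(i)}}U_1(x,i),\qquad U_0=\max_{i\in\mathcal V}V_0(i).\tag{2}$$
Eliminating $U$ or $V$ gives the defining recursions [5, (3)–(8)], so these are the value functions of [5]. They are finite because $c$ is bounded and the feasible sets are nonempty. The number $U_0$ is the value of the game.

### 3.2 Comparison with a Restricted Game

A *restriction* is a sequence of sets $S_0,\dots,S_T\subseteq\mathcal X$ that always leaves the Player a move. That is, $S_0\cap\mathcal Q_0^{(i)}\neq\varnothing$, and $S_t\cap\Theta_t^{(j)}(\hat x)\ne\varnothing$ for all $\hat x\in S_{t-1}\cap\mathcal Q_{t-1}^{(i)}$.

Define $\widehat V$ and $\widehat U$ by (1)–(2), with the infimum at time $t$ taken only over the feasible points in $S_t$. Shrinking the domains of the infima cannot decrease these nested expressions. Hence, wherever the restricted values are defined,
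$$V_t\le\widehat V_t,\qquad U_t\le\widehat U_t\qquad(0\le t\le T).\tag{3}$$
The *trivial restriction* $S_0=\dots=S_T=\mathcal X$ gives back the original game.

**Definition 1.** Numbers $r_{t-1},\dots,r_T\ge0$ are *tracking radii* for a restriction if the following holds for every $\tau\in\{t,\dots,T\}$ and every edge $(i,j)$. Whenever $x\in\mathcal Q_{\tau-1}^{(i)}$ and $\hat x\in S_{\tau-1}\cap\mathcal Q_{\tau-1}^{(i)}$ satisfy $\|x-\hat x\|\le r_{\tau-1}$, each $y\in\Theta_\tau^{(j)}(x)$ is within $r_\tau$ of some $\hat y\in S_\tau\cap\Theta_\tau^{(j)}(\hat x)$.

Denote the modulus of continuity of the cost by
$$\omega(s)=\sup\{|c(x,y)-c(x',y')|:\|x-x'\|+\|y-y'\|\le s\}.$$

**Lemma 1.** *Let $r_{t-1},\dots,r_T$ be tracking radii for a restriction, and put $E_t=\sum_{\tau=t}^T\omega(r_{\tau-1}+r_\tau)$. If $x\in\mathcal Q_{t-1}^{(i)}$ and $\hat x\in S_{t-1}\cap\mathcal Q_{t-1}^{(i)}$ satisfy $\|x-\hat x\|\le r_{t-1}$, then*
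$$\widehat V_t(\hat x,j)\le V_t(x,j)+E_t,\qquad \widehat U_t(\hat x,i)\le U_t(x,i)+E_t.$$

*Proof.* See Appendix A. ∎

### 3.3 Continuity of the Optimal Value Functions

With the trivial restriction, Lemma 1 compares the game with itself. This gives [5, Theorem 1].

**Theorem 1.** *Under Assumptions 1–3, the functions $V_t(\cdot,j)$ and $U_t(\cdot,i)$ are continuous on $\mathcal Q_{t-1}^{(i)}$.*

*Proof.* See Appendix B. ∎

By compactness, the infima in (1)–(2) are therefore attained. Neither this fact nor Theorem 1 is used below.

## 4 Algorithmic Solution

### 4.1 Lipschitz Continuity of the Value Functions

The quantitative results need [5, Assumptions 7 and 8], which we state together.

**Assumption 4.** There are constants $L_c,L_\Theta\ge0$ such that
$$|c(x,y)-c(x',y')|\le L_c(\|x-x'\|+\|y-y'\|)\qquad\text{for all }x,y,x',y'\in\mathcal X,$$
$$\operatorname{dist}_{\rm H}\big(\Theta_t^{(j)}(x),\Theta_t^{(j)}(x')\big)\le L_\Theta\|x-x'\|\qquad\text{for all }x,x'\in\mathcal Q_{t-1}^{(i)},$$
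where $\operatorname{dist}_{\rm H}$ is the Hausdorff distance.

Define
$$K_{T+1}=0,\qquad K_t=L_c+L_\Theta(L_c+K_{t+1}).\tag{4}$$
Solving this recursion shows that
$$K_t=L_c(1+L_\Theta)\sum_{k=0}^{T-t}L_\Theta^k\ \le\ L_c(1+L_\Theta)\sum_{k=0}^{T-t}(1+L_\Theta)^k=L_{v,t},\tag{5}$$
where $L_{v,t}$ is the Lipschitz constant in [5, Theorem 2]. The next statement thus contains that theorem.

**Theorem 2.** *Under Assumptions 1–4, the functions $V_t(\cdot,j)$ and $U_t(\cdot,i)$ are $K_t$-Lipschitz on $\mathcal Q_{t-1}^{(i)}$.*

*Proof.* See Appendix C. ∎

### 4.2 Discretization Scheme

A *mesh* of sizes $\delta_0,\dots,\delta_T$ consists of finite sets $S_0,\dots,S_T\subseteq\mathcal X$ with two properties.

- **(M0)** Each point of $\mathcal Q_0^{(i)}$ is within $\delta_0$ of a point of $S_0\cap\mathcal Q_0^{(i)}$.
- **(M1)** For every $\hat x\in S_{t-1}\cap\mathcal Q_{t-1}^{(i)}$, each point of $\Theta_t^{(j)}(\hat x)$ is within $\delta_t$ of a point of $S_t\cap\Theta_t^{(j)}(\hat x)$.

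These are conditions (19b) and (19c) of [5]. We do not need its condition (19a), that $S_t$ be $\delta_t$-dense in all of $\mathcal X$. A mesh is a restriction, and its values $\widehat V,\widehat U$ are the discretized values computed by [5, Algorithm 1].

### 4.3 Error Bounds for Discretization

Put
$$e_t=\sum_{\tau=t}^{T}(L_c+K_{\tau+1})\delta_\tau=L_c\delta_T+\sum_{\tau=t}^{T-1}(L_c+K_{\tau+1})\delta_\tau.$$

**Theorem 3 (main theorem).** *Under Assumptions 1–4, for every mesh of sizes $\delta_0,\dots,\delta_T$ and every $\hat x\in S_{t-1}\cap\mathcal Q_{t-1}^{(i)}$,*
$$U_t(\hat x,i)\le\widehat U_t(\hat x,i)\le U_t(\hat x,i)+e_t,$$
$$V_t(\hat x,j)\le\widehat V_t(\hat x,j)\le V_t(\hat x,j)+e_t.$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Under the same hypotheses, $U_0\le\widehat U_0\le U_0+K_1\delta_0+e_1$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Theorem 3 and Corollary 1 of [5] are these statements with $L_{v,t}$ in place of $K_t$, so they follow from (5). In particular, the mesh sizes prescribed in [5] for a tolerance $\varepsilon$ give $\widehat U_0-U_0\le\varepsilon$.

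## 5 Examples

Consider first $L_c=L_\Theta=1$, as in the simulations of [5], with a common mesh size $\delta$. Then $K_t=2(T-t+1)$, while $L_{v,t}=2^{T-t+2}-2$. Corollary 1 gives
$$\widehat U_0-U_0\le T(T+2)\,\delta,$$
whereas the bound of [5] is $(2^{T+2}-T-4)\,\delta$.

The second example shows that Corollary 1 cannot be improved using only the parameters that appear in it.

**Proposition 1.** *For all $T\ge1$, $L_c,L_\Theta\ge0$ and $\delta_0,\dots,\delta_T>0$, there is a one-dimensional game satisfying Assumptions 1–4, and a mesh of these sizes that also satisfies [5, (19a)], such that $\widehat U_0-U_0=K_1\delta_0+e_1$.*

*Proof.* See Appendix D. ∎

The cost in this example is linear. We make no optimality claim for the particular cost $\|x-y\|$.

## 6 Conclusion

We have derived the discretization error bound for the aCBC game with Lipschitz data from a single comparison between a restricted and an unrestricted Player. Comparing the game with itself recovers the two regularity theorems of [5]. A natural next question is the optimal error bound when the cost is the distance traveled.

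## Appendix A: Proof of Lemma 1

We use backward induction on $t$.

*Base case.* At time $T+1$, the inequality for $U$ holds with $E_{T+1}=0$, since both values vanish.

*Induction step.* Let $j\in\mathcal N_i$ and $y\in\Theta_t^{(j)}(x)$ be arbitrary. Definition 1 provides $\hat y\in S_t\cap\Theta_t^{(j)}(\hat x)$ with $\|y-\hat y\|\le r_t$. Both points lie in $\mathcal Q_t^{(j)}$, so the inductive hypothesis applies to them, and
$$\begin{aligned}\widehat V_t(\hat x,j)&\le c(\hat x,\hat y)+\widehat U_{t+1}(\hat y,j)\\&\le c(x,y)+\omega(r_{t-1}+r_t)+U_{t+1}(y,j)+E_{t+1}\\&=c(x,y)+U_{t+1}(y,j)+E_t.\end{aligned}$$
Taking the infimum over $y$ gives the inequality for $V$. Taking the maximum over $j$ then gives the one for $U$. ∎

## Appendix B: Proof of Theorem 1

Fix $\varepsilon>0$. With $\rho$ as in Lemma 2 below, set $r_T=\varepsilon$ and $r_{\tau-1}=\rho(r_\tau)$. These are tracking radii for the trivial restriction, and they lie in $(0,\varepsilon]$.

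Let $x,x'\in\mathcal Q_{t-1}^{(i)}$ satisfy $\|x-x'\|\le r_{t-1}$. Applying Lemma 1 to these two points in both orders gives
$$|V_t(x,j)-V_t(x',j)|\le T\omega(2\varepsilon),\qquad |U_t(x,i)-U_t(x',i)|\le T\omega(2\varepsilon).$$
Since $c$ is uniformly continuous on the compact set $\mathcal X\times\mathcal X$, we have $\omega(2\varepsilon)\to0$ as $\varepsilon\to0$. ∎

### B.1 Supporting Result for Theorem 1

The interior-point step below is the standard one, also used for [5, Lemma 1]. It is the only use of convexity in this paper.

**Lemma 2.** *Under Assumptions 1–3, for every $\varepsilon>0$ there is $\rho(\varepsilon)\in(0,\varepsilon]$ with the following property for all $t,i,j$. If $x,x'\in\mathcal Q_{t-1}^{(i)}$ and $\|x-x'\|\le\rho(\varepsilon)$, then each point of $\Theta_t^{(j)}(x)$ is within $\varepsilon$ of a point of $\Theta_t^{(j)}(x')$.*

*Proof.* There are finitely many triples $(t,i,j)$, so fix one and write $\Theta=\Theta_t^{(j)}$ and $\mathcal Q=\mathcal Q_t^{(j)}$. If the claim fails, there are $x_n,x_n'\in\mathcal Q_{t-1}^{(i)}$ and $y_n\in\Theta(x_n)$ with $\|x_n-x_n'\|\to0$ and $\operatorname{dist}(y_n,\Theta(x_n'))>\varepsilon$. Along a subsequence, $x_n,x_n'\to x\in\mathcal Q_{t-1}^{(i)}$ and $y_n\to y\in\mathcal Q$. By upper semi-continuity, $\operatorname{dist}(y_n,\mathcal R(x))\to0$, so $y\in\mathcal R(x)$.

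Pick $z\in\operatorname{int}\Theta(x)$. By convexity, $(1-s)y+sz\in\mathcal R(x)\cap\operatorname{int}\mathcal Q$ for $0<s\le1$. Hence $\mathcal R(x)$ meets the open set
$$W=\{w\in\operatorname{int}\mathcal Q:\|w-y\|<\varepsilon/2\}.$$
By lower semi-continuity, so does $\mathcal R(x_n')$ for large $n$. A point of $\mathcal R(x_n')\cap W$ lies in $\Theta(x_n')$, and for large $n$ it is within $\varepsilon$ of $y_n$. This is a contradiction. ∎

## Appendix C: Proof of Theorems 2 and 3 and Corollary 1

Take any restriction satisfying (M1), finite or not. Given $x\in\mathcal Q_{t-1}^{(i)}$ and $\hat x\in S_{t-1}\cap\mathcal Q_{t-1}^{(i)}$, set
$$r_{t-1}=\|x-\hat x\|,\qquad r_\tau=L_\Theta r_{\tau-1}+\delta_\tau\quad(t\le\tau\le T).$$
These are tracking radii. Indeed, in the situation of Definition 1, Assumption 4 places $y$ within $L_\Theta r_{\tau-1}$ of a point of the compact set $\Theta_\tau^{(j)}(\hat x)$. By (M1), that point is within $\delta_\tau$ of a point of $S_\tau\cap\Theta_\tau^{(j)}(\hat x)$.

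By (4),
$$L_c(r_{\tau-1}+r_\tau)=K_\tau r_{\tau-1}-K_{\tau+1}r_\tau+(L_c+K_{\tau+1})\delta_\tau,$$
and summing over $\tau$ gives
$$L_c\sum_{\tau=t}^T(r_{\tau-1}+r_\tau)=K_tr_{t-1}+e_t.\tag{6}$$
Since $\omega(s)\le L_cs$, Lemma 1 yields
$$\begin{aligned}\widehat V_t(\hat x,j)&\le V_t(x,j)+K_t\|x-\hat x\|+e_t,\\ \widehat U_t(\hat x,i)&\le U_t(x,i)+K_t\|x-\hat x\|+e_t.\end{aligned}\tag{7}$$

*Theorem 2.* The trivial restriction satisfies (M1) with all $\delta_\tau=0$, so $e_t=0$. Apply (7) to the two points in both orders.

*Theorem 3.* Put $x=\hat x$ in (7). The lower bounds are (3).

*Corollary 1.* Given $i\in\mathcal V$ and $x\in\mathcal Q_0^{(i)}$, use (M0) to choose $\hat x\in S_0\cap\mathcal Q_0^{(i)}$ within $\delta_0$ of $x$. By (7),
$$\widehat V_0(i)\le\widehat U_1(\hat x,i)\le U_1(x,i)+K_1\delta_0+e_1.$$
Take the infimum over $x$ and then the maximum over $i$. The lower bound is again (3). ∎

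## Appendix D: Proof of Proposition 1

*The game.* Let $r_0=\delta_0$, $r_t=L_\Theta r_{t-1}+\delta_t$ and $M=\max_{0\le t\le T}r_t$. Take a single node with a loop, and let every $\mathcal Q_t$ equal $\mathcal X=[0,M+1]$. Put
$$a(x)=\min\{L_\Theta x,M\},\qquad\mathcal R(x)=[a(x),M+1],\qquad c(x,y)=L_c(x+y).$$
Since $a$ is $L_\Theta$-Lipschitz and $0\le a\le M$, Assumptions 1–4 hold. The Player can stay at $0$, so $U_0=0$.

*The mesh.* Proceeding forward in time, let $A_0=\{0\}$ and $A_t=\{0\}\cup a(S_{t-1})$, where for $0\le t\le T$,
$$H_t=[r_t-\delta_t,r_t),\qquad S_t=\Big(\big(A_t\cup(r_t+\delta_t\mathbb Z)\big)\cap\mathcal X\Big)\setminus H_t.$$
Let $b\in A_t$ and $y\in[b,M+1]$. If $y\in H_t$, choose $\hat y=r_t$. Otherwise, let $\hat y$ be the largest element of $\{b\}\cup(r_t+\delta_t\mathbb Z)$ not exceeding $y$, which lies on the same side of $H_t$ as $y$. In both cases, $\hat y\in S_t\cap[b,M+1]$ and $|y-\hat y|\le\delta_t$. The choice $b=0$ gives (M0) and [5, (19a)], and the choices $b\in a(S_{t-1})$ give (M1).

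*The cost.* Every play on this mesh has $\hat x_0\ge r_0$, since $H_0=[0,r_0)$. If $\hat x_{t-1}\ge r_{t-1}$, then $\hat x_t\ge a(r_{t-1})=r_t-\delta_t$, and $\hat x_t\notin H_t$ forces $\hat x_t\ge r_t$. By (6), every such play costs at least
$$L_c\sum_{t=1}^T(r_{t-1}+r_t)=K_1\delta_0+e_1.$$
Hence $\widehat U_0\ge K_1\delta_0+e_1$, and Corollary 1 gives equality. ∎
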